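\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Pie}{P_{ie}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\title{Bursty time series from convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vajna, T\'oth and Kert\'esz analysed a task list in which a randomly chosen position is executed and moved to the front. We give a short proof of their interevent time exponents for an infinite list with nonincreasing priorities: $\beta=2-1/\sigma$ if the priorities decay as a power with exponent $\sigma>1$, and $\beta=2$ if their tail is exponential or stretched exponential. Up to sign, the interevent time distribution is the second difference of the mean number of different tasks executed. Two applications of Jensen's inequality determine this mean to within one, and monotonicity allows us to take the differences. No limit theorem is needed. We also show that two finer formulas of the original analysis, for exponential and faster decay, fail pointwise but hold after summation over time. A proof of the scaling law $\alpha+\beta=2$ for the autocorrelation exponent $\alpha$ in these cases is included.
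\end{abstract}

\section{Introduction}

Human activity comes in bursts, and the time between two similar actions often has a distribution that decays as a power $t^{-\beta}$. Barab\'asi proposed priority queues as a mechanism \cite{BA}. Since the measured exponent varies from one activity to another, it is useful to have a model in which it can be adjusted. Vajna, T\'oth and Kert\'esz \cite{VTK} studied such a model, which they attribute to Song and Wang. Their main result expresses $\beta$ in terms of the priority distribution. They also relate $\beta$ to the decay of the autocorrelation function.

The derivation in \cite{VTK}, the only one we know of, follows a marked task down the list and approximates the time it takes to reach a given position. Depending on the priorities, it uses the central limit theorem, a non-Gaussian limit law or a single dominant term. The approximation is then integrated over the positions and differentiated in time. Justifying these steps would require local limit theorems with error bounds. Here we avoid them by estimating one expectation, in the same way for all priorities.

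The ingredients have appeared elsewhere. In the theory of paging the list is called the LRU stack model, and the number of different items used in a time window is the working set size. Turner and Strecker computed its distribution for this model \cite{TS}. Denning and Schwartz related the differences of its mean to the times between references \cite{DS}. The potential $H$ used below is familiar from approximate counting \cite{Morris,Flajolet} and from drift analysis. Jensen's inequality is applied to a convex drift by K\"otzing and Witt \cite{KW}, and to a birth process by Gnedin \cite{Gnedin}. Differentiating asymptotics by monotonicity is classical \cite{BGT}. Our contribution is to combine these ideas into a proof of the result of \cite{VTK}, through the two-sided bound \eqref{eq:key}. Everything needed for that result is proved below.

Section \ref{sec:model} defines the model and states the main result, and section \ref{sec:ie} proves it. Sections \ref{sec:auto} and \ref{sec:scaling} add the scaling law. The appendix, which the proofs do not use, shows that some stronger formulations in \cite{VTK} cannot hold.

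\section{The model}\label{sec:model}

An infinite list holds one task at each position $1,2,\dots$. At every step a position is drawn independently, position $n$ having probability $w_n$. The task found there is executed and put first, and the tasks it passes move back by one place. As in \cite{VTK}, the priorities are ordered. We write
\[
w_1\ge w_2\ge\dots>0,\qquad Q_n=\sum_{k>n}w_k,\qquad Q_0=1 .
\]
Thus the sequence $Q_n$ is decreasing and convex.

Mark the task that is first at time $0$. The interevent time $\tau\ge1$ is the first step at which it is executed. Put $\Pie(t)=\Prob(\tau=t)$ and $S(t)=\Prob(\tau>t)$. The symbol $\sim$ means that a ratio tends to $1$, and $\asymp$ means that it eventually stays between two positive constants.

\medskip\noindent\textbf{Main result.} {\itshape Let the priorities be nonincreasing, and let $c,\lambda,\nu>0$.
\begin{enumerate}
\item[(a)] If $Q_n\sim c\,n^{1-\sigma}$ with $\sigma>1$, then $\beta=2-1/\sigma$. More precisely, with $B=(c\sigma)^{1/\sigma}/\sigma$,
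\begin{equation}\label{eq:power}
S(t)\sim B\,t^{1/\sigma-1},\qquad \Pie(t)\sim\Big(1-\frac1\sigma\Big)B\,t^{1/\sigma-2}.
\end{equation}
\item[(b)] If $Q_n\sim c\,e^{-\lambda n^\nu}$, then $\beta=2$, in the sense that $\Pie(t)=t^{-2+o(1)}$. For $\nu<1$,
\begin{equation}\label{eq:slow}
S(t)\sim\frac{L(t)}{t},\qquad \Pie(t)\sim\frac{L(t)}{t^2},\qquad\text{where}\quad L(t)=\frac{(\log t)^{1/\nu-1}}{\nu\lambda^{1/\nu}} .
\end{equation}
For $\nu=1$ we have $\Pie(t)\asymp t^{-2}$, and for all $\nu\ge1$,
\begin{equation}\label{eq:fast}
\sum_{s=0}^{t-1}S(s)=\Big(\frac{\log t}{\lambda}\Big)^{1/\nu}+\cO(1).
\end{equation}
\end{enumerate}}

Part (a) does not need the remainder bound $Q_n-cn^{1-\sigma}=\cO(n^{-\sigma})$ assumed in \cite{VTK}. In part (b), equations (10) and (13) of \cite{VTK} give $L(t)/t$ as the asymptotic form of $S(t)$ also for $\nu\ge1$. This is false pointwise, because $tS(t)$ oscillates (appendix \ref{app:osc}). Equation \eqref{eq:fast} is the summed form of those formulas, with the same constant and the same logarithmic correction.

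\section{Interevent time distribution}\label{sec:ie}

Let $D_t$ be the number of different tasks executed in steps $1,\dots,t$, and let $m(t)=\E D_t$. These tasks fill the first $D_t$ positions of the list. Hence $D_t$ is a Markov chain, started at $0$, that moves from $n$ to $n+1$ with probability $Q_n$ and otherwise stays at $n$.

Let $q(n,t)$ be the probability that $\tau>t$ and that the marked task is at position $n$ at time $t$. Then $q(n,0)=\delta_{n,1}$ and, with the convention $q(0,t)=0$,
\begin{equation}\label{eq:rec}
q(n+1,t+1)=(1-Q_n)\,q(n+1,t)+Q_n\,q(n,t)\qquad(n\ge0),
\end{equation}
since the task stays in place if a position ahead of it is drawn, and moves back if a position behind it is drawn. The solution is
\[
q(n+1,t)=Q_n\,\Prob(D_t=n).
\]
Indeed, the initial values agree, and multiplying the one-step equation for $\Prob(D_{t+1}=n)$ by $Q_n$ gives \eqref{eq:rec}. Summing over $n$, with weights $1$ and $w_{n+1}$ respectively, we get
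\begin{equation}\label{eq:diff}
S(t)=\E\,Q_{D_t}=m(t+1)-m(t),\qquad \Pie(t+1)=\E\big[Q_{D_t}w_{D_t+1}\big].
\end{equation}
Both expectations are nonincreasing in $t$, because $D_t$ never decreases. In other words, \emph{the sequences $m$ and $-S$ are concave}.

To estimate $m$, let $H$ be the continuous function with $H(0)=0$ and slope $1/Q_n$ on $[n,n+1]$. It is increasing and convex. We claim that its inverse $h$ satisfies
\begin{equation}\label{eq:key}
\boxed{\,h(t)-1\le m(t)\le h(t)\,}\qquad(t=0,1,2,\dots).
\end{equation}
From state $n$, the quantity $H(D_t)$ gains $1/Q_n$ with probability $Q_n$, so $\E H(D_t)=t$. Jensen's inequality gives $H(m(t))\le t$, which is the upper bound. For the lower bound put $k=\lfloor m(t)\rfloor+1$. Jensen's inequality for the linear interpolation of $Q_n$, which is convex and decreasing, gives
\[
m(t+1)-m(t)=\E\,Q_{D_t}\ge Q_k .
\]
To the right of $m(t)+1$ the slope of $H$ is at least $1/Q_k$. Therefore $H(m(t)+1)$ grows by at least $1$ at every step, and $H(m(t)+1)\ge t$. This proves \eqref{eq:key}.

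Finally, the asymptotics of a concave sequence $f$ may be differentiated. If $\phi>0$ and $F$ is differentiable, then as $t\to\infty$,
\begin{equation}\label{eq:rule}
\frac{f(\lfloor bt\rfloor)-f(t)}{\phi(t)}\to F(b)\ \text{ for all }b>0
\quad\Longrightarrow\quad
\frac{f(t+1)-f(t)}{\phi(t)/t}\to F'(1).
\end{equation}
To see this, take $s=\lfloor bt\rfloor$ in the inequality $f(s)-f(t)\le(s-t)\big(f(t+1)-f(t)\big)$. It shows that $F(b)/(b-1)$ is at most the lower limit of the last ratio in \eqref{eq:rule} if $b>1$, and at least its upper limit if $b<1$. Now let $b\to1$, noting that $F(1)=0$.

\subsection{Power-law decaying priorities}

If $Q_n\sim cn^{1-\sigma}$, then $H(x)\sim x^\sigma/(c\sigma)$, so \eqref{eq:key} gives
\[
m(t)\sim(c\sigma t)^{1/\sigma}.
\]
Rule \eqref{eq:rule} with $f=\phi=m$ and $F(b)=b^{1/\sigma}-1$ yields $S(t)\sim m(t)/(\sigma t)$. Applied again with $f=-S$, $\phi=S$ and $F(b)=1-b^{1/\sigma-1}$, it yields $\Pie(t+1)\sim(1-1/\sigma)S(t)/t$. This is \eqref{eq:power}, and part (a) is proved.

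\subsection{Exponential and faster decay ($\nu\ge1$)}

The terms of $H(n+1)=\sum_{k\le n}1/Q_k$ now grow at least geometrically, so $H(n+1)\asymp e^{\lambda n^\nu}$. Thus $h(t)=(\lambda^{-1}\log t)^{1/\nu}+\cO(1)$. Since $m(t)=\sum_{s<t}S(s)$, the bound \eqref{eq:key} gives \eqref{eq:fast}.

By monotonicity, $tS(2t)\le m(2t)-m(t)=\cO(1)$ and $t\Pie(2t)\le S(t)$. Hence $S(t)\le C/t$ for some integer $C$, and $\Pie(t)=\cO(t^{-2})$.

For the lower bound, let $K$ be a large fixed integer if $\nu=1$, and let $K=\lceil t^\eps\rceil$ with any $\eps>0$ if $\nu>1$. For large $t$, equation \eqref{eq:fast} gives $KtS(t)\ge m(Kt)-m(t)\ge1$. With $T=2CKt$ we obtain
\[
\Pie(t)\ge\frac{S(t)-S(T)}{T}\ge\frac1T\Big(\frac1{Kt}-\frac1{2Kt}\Big)=\frac{1}{4CK^2t^2}.
\]
So $\Pie(t)\asymp t^{-2}$ for $\nu=1$, and $\Pie(t)=t^{-2+o(1)}$ for $\nu>1$.

\subsection{Stretched exponential decay ($\nu<1$)}

Here $Q_{\lfloor x\rfloor}\sim ce^{-\lambda x^\nu}$, and l'H\^opital's rule gives
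\[
H(x)\sim\frac1c\int_0^x e^{\lambda y^\nu}dy\sim\frac{x^{1-\nu}e^{\lambda x^\nu}}{c\lambda\nu}.
\]
Put $x=h(t)$. Taking logarithms shows that $\lambda x^\nu\sim\log t$, so the right derivative of $h$ satisfies
\[
t\,h'(t)=H(x)\,Q_{\lfloor x\rfloor}\sim\frac{x^{1-\nu}}{\lambda\nu}\sim L(t).
\]
Integrating, we find $(h(\lfloor bt\rfloor)-h(t))/L(t)\to\log b$. Since $L(t)\to\infty$, the bound \eqref{eq:key} lets us replace $h$ by $m$, and \eqref{eq:rule} gives $S(t)\sim L(t)/t$. A second application, with $f=-S$, $\phi=S$ and $F(b)=1-1/b$, gives $\Pie(t)\sim L(t)/t^2$. This completes the proof of the main result.

\section{Autocorrelation function}\label{sec:auto}

Each execution returns the marked task to the front, so its execution times form a renewal process. The mean interevent time is infinite, because $m(t)\to\infty$. For a renewal process with infinite mean, the autocorrelation function of \cite{VTK} is
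\[
\A(t)=\Prob(\text{event at time }t\mid\text{event at time }0).
\]
Its exponent $\alpha$ is defined by $\A(t)=t^{-\alpha+o(1)}$.

\medskip\noindent\textbf{Scaling law.} {\itshape Consider any renewal process with positive integer interevent times of infinite mean. If $\Pie(t)\sim aB\,t^{-1-a}$ with $0<a<1$ and $B>0$, then
\begin{equation}\label{eq:srt}
\A(t)\sim\frac{\sin\pi a}{\pi B}\,t^{a-1}.
\end{equation}
If $\Pie(t)=t^{-2+o(1)}$, then $\A(t)=t^{o(1)}$. In both cases $\alpha+\beta=2$.}

\medskip
For the list this gives $\alpha=1/\sigma$ in case (a) and $\alpha=0$ in case (b). Formula \eqref{eq:srt} is a known case of the strong renewal theorem \cite{GL,Doney,CD}. We include a proof because the Tauberian argument of \cite{VTK}, taken alone, controls only the partial sums of $\A$. The extra step is to differentiate the generating function, a standard device for local estimates (compare \cite{CNW}).

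\section{Proof of the scaling law}\label{sec:scaling}

By independence of the interevent times, for $0<z<1$,
\begin{equation}\label{eq:gf}
G(z):=\sum_{t\ge0}\A(t)z^t=\frac1{1-\E z^\tau}=\frac1{(1-z)\sum_{t\ge0}S(t)z^t}.
\end{equation}
Hence $zG'(z)=\E[\tau z^\tau]\,G(z)^2$, that is,
\begin{equation}\label{eq:conv}
t\A(t)=\sum_{s=1}^t s\Pie(s)\,v(t-s),\qquad v(k)=\sum_{j=0}^k\A(j)\A(k-j).
\end{equation}
Write $U(t)=\sum_{k\le t}\A(k)$ and $V(t)=\sum_{k\le t}v(k)$.

Suppose first that $\Pie(t)=t^{-2+o(1)}$. By \eqref{eq:gf} the convolution of $\A$ and $S$ is identically $1$, so $U(t)\ge t/\sum_{s\le t}S(s)=t^{1+o(1)}$. Keep the terms $s\ge t/2$ in \eqref{eq:conv} and use $V(t/2)\ge U(t/4)^2$. This gives $t\A(t)\ge t^{1+o(1)}$. As $\A(t)\le1$, the claim follows.

Now let $\Pie(t)\sim aBt^{-1-a}$, so that $S(t)\sim Bt^{-a}$. We use Karamata's theorem \cite[XIII.5]{Feller}: for $x_k\ge0$ and $\rho,C>0$, one has $\sum_k x_kz^k\sim C(1-z)^{-\rho}$ as $z\uparrow1$ if and only if $\sum_{k\le t}x_k\sim Ct^\rho/\Gamma(1+\rho)$. Applied to $S$, it gives $G(z)\sim\kappa(1-z)^{-a}$ with $\kappa=1/(B\Gamma(1-a))$. Applied to $G$ and $G^2$, it then gives
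\[
U(t)=\cO(t^a),\qquad V(t)\sim\frac{\kappa^2t^{2a}}{\Gamma(1+2a)}.
\]
In particular, the measures on $[0,1]$ with mass $t^{-2a}v(k)$ at $k/t$ converge weakly to $\kappa^2x^{2a-1}dx/\Gamma(2a)$. For fixed $0<\eps<1/2$, the terms $s\ge\eps t$ of \eqref{eq:conv} therefore sum to $(I_\eps+o(1))t^a$, where
\[
I_\eps=\frac{aB\kappa^2}{\Gamma(2a)}\int_0^{1-\eps}(1-x)^{-a}x^{2a-1}dx
\ \xrightarrow[\eps\to0]{}\ \frac1{B\,\Gamma(a)\Gamma(1-a)}=\frac{\sin\pi a}{\pi B}.
\]
For $1\le s<\eps t$, each product in $v(t-s)$ has an index in $[t/4,t)$, so $v(t-s)\le2U(t)\max_{t/4\le k<t}\A(k)$. Also $\sum_{s<\eps t}s\Pie(s)=\cO((\eps t)^{1-a})$. Thus $y(t)=t^{1-a}\A(t)$ satisfies
\[
|y(t)-I_\eps|\le o(1)+C\eps^{1-a}\max_{k<t}y(k),
\]
with $C$ independent of $\eps$ and $t$. Choosing $\eps$ with $C\eps^{1-a}\le1/2$ shows by induction that $y$ is bounded. Letting $t\to\infty$ and then $\eps\to0$ proves \eqref{eq:srt}.

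\section{Conclusion}

The ordering of the priorities is used twice. It makes $Q_n$ convex, which fixes the mean number of different tasks to within one. It also makes $\Pie$ monotone, which allows the asymptotics of that mean to be differentiated twice. The fluctuations of the position of the marked task never have to be computed. The bound \eqref{eq:key} holds for every positive nonincreasing priority distribution, so other families can be studied by evaluating the single sum $\sum_{k<n}1/Q_k$. We have not revisited the discussion in \cite{VTK} of finite lists, dependent interevent times or exponents $\beta>2$.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{subsection}{0}

\subsection{Oscillations for $\nu\ge1$}\label{app:osc}

Let $Q_n\sim ce^{-\lambda n^\nu}$ with $\nu\ge1$. We show that $tS(t)$ has no limit, which rules out $S(t)\sim L(t)/t$. For $Q_n=e^{-\lambda n}$ the chain $D_t$ is Morris's counter \cite{Morris}, and the calculation below follows Flajolet's analysis of its periodic fluctuations \cite{Flajolet}.

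The ratios $Q_{n+1}/Q_n$ are at most some $\theta<1$. They tend to $r=e^{-\lambda}$ if $\nu=1$ and to $r=0$ if $\nu>1$. By \eqref{eq:rec}, for $u>0$,
\[
\sum_{t\ge0}q(n+1,t)(1+u)^{-t}=\prod_{k=1}^n\frac{Q_k}{u+Q_k}.
\]
Expanding in partial fractions and summing over $n$ gives, for $t\ge1$,
\[
S(t)=\sum_{j\ge1}d_jQ_j(1-Q_j)^{t-1},\qquad
d_j=\Bigg(\prod_{k=1}^{j-1}\frac1{1-Q_j/Q_k}\Bigg)\sum_{l\ge0}\prod_{k=1}^l\frac{-Q_{j+k}/Q_j}{1-Q_{j+k}/Q_j}.
\]
The bound $Q_{j+k}/Q_j\le\theta^k$ justifies the rearrangement and allows us to take termwise limits in $d_j$. Euler's identity
\[
\sum_{l\ge0}\prod_{k=1}^l\frac{-r^k}{1-r^k}=\prod_{k\ge1}(1-r^k)\qquad(0\le r<1)
\]
then shows that $d_j\to1$.

Fix $x>0$ and let $t=\lfloor x/Q_n\rfloor$ with $n\to\infty$. The term $j=n+k$ of $tS(t)$ is $\cO(tQ_je^{-tQ_j/2})=\cO(\theta^{|k|})$, uniformly in large $n$. By dominated convergence,
\[
tS(t)\to xe^{-x}\quad(\nu>1),\qquad\qquad tS(t)\to\sum_{k\in\mathbb Z}xr^ke^{-xr^k}\quad(\nu=1).
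\]
Both limits depend on $x$. For the second one, note that it is a $\lambda$-periodic function of $\log x$ with first Fourier coefficient $\lambda^{-1}\Gamma(1-2\pi i/\lambda)\ne0$.

\subsection{Priorities without an exponent}

The abstract of \cite{VTK} speaks of arbitrary normalisable priorities, while its derivations concern the families treated above. Some regularity is in fact necessary. If $\Pie(t)=t^{-\beta+o(1)}$, then $1\le\beta\le2$ and $m(t)=t^{2-\beta+o(1)}$, so $\log h(t)/\log t$ converges by \eqref{eq:key}. Now let $Q_n$ alternately follow the curve $1/(n+1)$ and a chord of that curve. This sequence is convex and decreases from $1$ to $0$, so it defines nonincreasing priorities. If the lengths of the pieces grow fast enough, then $\log H(x)/\log x$ tends to $2$ along the right endpoints of the curved pieces and to $1$ along the midpoints of the chords. For these priorities no exponent $\beta$ exists.

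\end{document}
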